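\documentclass[11pt]{article}
\usepackage[numbers,compress]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathbb N}
\newcommand{\Nb}{\overline{\mathbb N}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{From Geometric Convergence to Finite Convergence: Exact $t$-Step Whittle Indices for Partially Observable Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle index of a partially observable arm is defined by an infinite-horizon problem on a simplex of beliefs. \citet{LJ} approximate it by a $t$-step lookahead index $\widehat W_t$ and obtain an $O(\beta^t)$ error, where $\beta$ is the discount factor. Their theorem assumes indexability and excludes a singular case.

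We show that finite lookahead gives the index \emph{exactly}. For every arm and almost every belief, $\widehat W_t(\omega)$ is an exact indifference subsidy for all large $t$. At every nondegenerate belief its error is $o(\beta^t)$, and this order is best possible. We then add a one-sided guard to the threshold. The resulting index satisfies
\[
\widetilde W_t(\omega)=W(\omega)\qquad\text{for all sufficiently large }t
\]
for every arm and every belief, with no indexability, nondegeneracy or ergodicity assumption. Here $W$ is the largest indifference subsidy, which is the Whittle index under exact indexability. We bound the required depth by instance parameters, and prove that computing $W$ from rational data is Turing equivalent to the Positivity Problem for linear recurrences. Finally, for every $\beta>1/2$ we give a three-state arm that is not indexable, so the sufficient condition $\beta\le1/2$ of \citet{Liu} is sharp.
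\end{abstract}

\section{Introduction}

Whittle's relaxation splits a restless bandit into single-arm problems in which passivity earns a subsidy \citep{Whittle}. The priority of a state is the subsidy at which both actions are optimal there. For an arm with finitely many observable states, these priorities can be computed exactly \citep{NM,GGK}. If the state is seen only on activation, the controller works with a belief. Even one initial belief then generates infinitely many others.

\citet{Liu} handles this difficulty through first-crossing times. A threshold rule determines how long the arm rests after each observation, and a finite linear system converts these times into an approximate index. \citet{LJ} take the threshold from $t$ steps of value iteration. Their main theorem states that $|\widehat W_t(\omega)-W(\omega)|=O(\beta^t)$ for an exactly indexable arm, and a footnote in the proof sets aside singular linear systems. Some of their data suggest that more is true: in their high-discount example, two of three indices are correct to all ten printed digits at $t=3$.

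This paper determines when the error vanishes. Our first result, Theorem~\ref{thm:plain}, concerns their index without modification. Under exact indexability it gives
\[
\widehat W_t(\omega)=W(\omega)\quad\text{for almost every $\omega$ and all $t\ge t_0(\omega)$,}
\]
and it gives an $o(\beta^t)$ error at every nondegenerate belief. Both statements hold without indexability if the error is measured from the set of indifference subsidies. The exceptional beliefs cannot be dropped. By Theorem~\ref{thm:sharp}, the error there can stay nonzero, and no order smaller than $o(\beta^t)$ is valid in general.

Our main result, Theorem~\ref{thm:guard}, removes all exceptions. The persistent errors come from passive trajectories that approach the decision boundary but never cross it. However, if it is optimal to stop using an arm forever, this remains optimal at every larger subsidy, whether or not the arm is indexable. We therefore approach the index from above and activate only when the estimated advantage exceeds its error bound. This guarded index is exact at finite depth for every arm and every belief. A variant of the lookahead also replaces the scale $\beta^t$ by $(\beta\lambda)^t$ when the hidden chain mixes at rate $\lambda$.

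Two further results describe the scope of this theorem. The required depth depends on the instance, and any computable bound on it would decide the Positivity Problem (Theorem~\ref{thm:pos}). The indexability assumption that we remove is a real restriction for every $\beta>1/2$ (Theorem~\ref{thm:nonindex}).

\section{Related Work}

\paragraph{Index computation and turnpike theorems.}
Exact finite-state index algorithms include the adaptive-greedy method of \citet{NM} and the method of \citet{GGK}. The idea that a long finite horizon identifies an optimal stationary policy is the turnpike theorem of \citet{Shapiro}. Its proof uses the positive minimum of the nonzero action gaps in a finite model. That minimum need not exist here, and Theorem~\ref{thm:sharp} shows that finite identification can fail. The finitely transient policies of \citet{Sondik} are an earlier use of separation from the decision boundary under partial observation.

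\paragraph{Partially observable restless bandits.}
For two hidden states, \citet{LZ} prove indexability and give the index in closed form. For any number of states, \citet{Liu} proves indexability when $\beta\le1/2$ and leaves larger discount factors unresolved. More recent work studies threshold structure \citep{KMK} and sufficient conditions for indexability of three-state arms \citep{MKK}. Truncating the time since the last observation by a mixing argument appears in \citet{ORAM}, and Corollary~\ref{cor:mix} uses that idea.

The closest work is \citet{LJ}. We take the lookahead threshold from that paper and the first-crossing system from \citet{Liu}. Lemma~\ref{lem:basic} collects facts that are essentially in those two papers. As in \citep{LJ}, our loss estimate is a form of the performance difference identity \citep{KL}. To our knowledge, the exactness results, the sharp error order and the non-indexable family are new.

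\paragraph{Linear recurrences.}
The Positivity Problem asks whether all terms of a rational linear recurrence sequence are nonnegative. It is decidable up to order five \citep{OW}, and recent preprints address simple recurrences of arbitrary order \citep{S1,S2}. As far as we know, the general problem is open. It has been reduced to questions about Markov chains \citep{AAOW} and about weighted Markov decision processes \citep{PB}. Our embedding of a recurrence in a stochastic matrix is a standard device \citep{Tur,AAOW}.

\section{Model and indexability}

An arm has hidden states $0,\dots,K-1$, a transition matrix $P$ with rows $p_i$, a reward vector $B\in[0,1]^K$ with smallest entry $0$, and a discount factor $\beta\in(0,1)$. Beliefs are row vectors in the probability simplex $\X$. At belief $x$, passivity earns a subsidy $m\ge0$ and leads to $xP$. Activation earns $xB^\top$ and leads to $p_i$ with probability equal to the $i$th entry of $x$.

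Let $U_m$ be the optimal discounted value minus $m/(1-\beta)$. It is the value of the problem in which activation earns $xB^\top-m$ and passivity earns nothing. Define the column vector $h_m$ by $h_m(i)=B_i-m+\beta U_m(p_i)$. The Bellman equation and the active-minus-passive gap are
\begin{equation}\label{eq:bellman}
U_m(x)=\max\{xh_m,\ \beta U_m(xP)\},\qquad
\Delta_m(x)=xh_m-\beta U_m(xP).
\end{equation}
Put
\[
Z(\omega)=\{m\ge0:\Delta_m(\omega)=0\},\qquad W(\omega)=\max Z(\omega).
\]
By Lemma~\ref{lem:basic} below, $Z(\omega)$ is a nonempty compact subset of $[\omega B^\top,1]$, and $\Delta_m(\omega)<0$ for $m>W(\omega)$.

The arm is \emph{indexable} if the passive set $\{x:\Delta_m(x)\le0\}$ increases with $m$. It is \emph{exactly indexable} if every belief has a unique indifference subsidy. This is the setting of \citep{LJ}, and in it $W$ is the Whittle index. We assume neither property.

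We write $\Nb=\{0,1,\dots,\infty\}$ and $(\beta P)^\infty=0$. The symbol $\|\cdot\|$ is the supremum norm, $\mathbf e_i$ is a unit row vector, and $y^\pm=\max\{\pm y,0\}$.

\section{\texorpdfstring{$t$}{t}-step threshold policies and the guarded index}

\paragraph{Finite-horizon value functions.}
Starting from $U_{0,m}=0$, define
\begin{align*}
h_{t,m}(i)&=B_i-m+\beta U_{t-1,m}(p_i),\\
U_{t,m}(x)&=\max\{xh_{t,m},\ \beta U_{t-1,m}(xP)\},\\
r_{t,m}(x)&=xh_{t,m}-\beta U_{t-1,m}(xP).
\end{align*}
Subtracting the subsidy from both actions does not change their difference, so $r_{t,m}$ is the $t$-step gap of \citep{LJ}.

\paragraph{First-crossing times.}
Fix a target belief $\omega$. Set $x_i=p_i$ for $i<K$, and $x_K=\omega P$. A function $S:\X\to\mathbb R$ determines a vector $L(S)\in\Nb^{K+1}$ by
\[
L(S)_i=\min\{k\ge0:S(x_iP^k)>0\},\qquad \min\emptyset=\infty.
\]
The exact crossing vector at subsidy $m$ is $\ell(m)=L(\Delta_m)$.

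For any $L\in\Nb^{K+1}$, let $G_L$ be the substochastic matrix with rows $p_i(\beta P)^{L_i}$, $i<K$. Waiting $L_i$ steps from $x_i$ before each activation gives the activation values and the gap
\begin{align}
h^L_m&=(I-\beta G_L)^{-1}(B^\top-m\one)=:a_L-mn_L,\label{eq:hL}\\
\Delta^L_m&=\omega\bigl(I-(\beta P)^{L_K+1}\bigr)h^L_m=:N_L-mD_L.\label{eq:DL}
\end{align}
Both are affine in $m$. The vectors $a_L$ and $n_L$ do not depend on $\omega$, and $n_L\ge\one$.

\paragraph{The $t$-step index.}
Choose any $m_t\in[0,1]$ with $r_{t,m_t}(\omega)=0$. In this notation, the index of \citep{LJ} is
\[
\widehat W_t(\omega)=N_L/D_L,\qquad L=L(r_{t,m_t}),
\]
provided $D_L\ne0$. As in their convergence theorem, $m_t$ is an exact root and the crossing times are not capped.

\paragraph{The guarded index.}
Algorithm~\ref{alg} accepts any estimates $r_m$ of the gap with a known error bound. We denote by $\widetilde W_t(\omega)$ its output for $r_m=r_{t,m}$ and
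\[
\eps=\eps_t:=\beta^t/(1-\beta).
\]

\begin{algorithm}[h]
\caption{Guarded $t$-step index}\label{alg}
\begin{algorithmic}[1]
\Require $(P,B,\beta)$, belief $\omega$, depth $t$, tolerance $\eps>0$, and functions $r_m$ with $\|r_m-\Delta_m\|\le\eps$ for all $m\ge0$.
\State $\eta\gets2\eps/(1-\beta)^2$ and $m\gets1+\eta$.
\While{$r_m(\omega)<-2\eta$}
\State $m\gets m+(1-\beta)\bigl(r_m(\omega)+\eta\bigr)$.
\EndWhile
\For{$i=0,\dots,K$}
\State $L_i\gets\min\{0\le k\le t:r_m(x_iP^k)>\eps\}$, with $\min\emptyset=\infty$.
\EndFor
\State \Return $N_L/D_L$ if $D_L\ne0$, and $m$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Finite convergence of the approximate Whittle index}

We begin with three lemmas that serve both indices.

\begin{lemma}[Decision-gap estimates]\label{lem:basic}
Let $x\in\X$, $t\ge1$ and $0\le m<m'$.
\begin{enumerate}
\item[(a)] $U_m(x)=\max_{k\in\Nb}x(\beta P)^kh_m\in[0,\frac1{1-\beta}]$, and $0\le U_m-U_{m'}\le\frac{m'-m}{1-\beta}$. In particular, every entry of $h_m$ is strictly decreasing in $m$.
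\item[(b)] $\frac{1-2\beta}{1-\beta}\le\frac{\Delta_m(x)-\Delta_{m'}(x)}{m'-m}\le\frac1{1-\beta}$. Hence $\|\Delta_m-\Delta_{m'}\|\le\frac{m'-m}{1-\beta}$, and every arm with $\beta<1/2$ is exactly indexable.
\item[(c)] $\|r_{t,m}-\Delta_m\|\le\eps_t$.
\item[(d)] Both $\Delta_m(x)$ and $r_{t,m}(x)$ are continuous in $(m,x)$. Both are at least $xB^\top-m$, with equality for $m\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

Define the loss from waiting $k$ steps, and the loss of a vector $L$, by
\[
\rho_m(x,k)=U_m(x)-x(\beta P)^kh_m\ge0,\qquad
\rho_m(L)=\max_{0\le i\le K}\rho_m(x_i,L_i).
\]
We call $L$ \emph{optimal at $m$} if $\rho_m(L)=0$. By \eqref{eq:bellman}, $U_m(x)-\beta U_m(xP)=\Delta_m(x)^+$ and $U_m(x)-xh_m=\Delta_m(x)^-$. Telescoping gives
\begin{equation}\label{eq:loss}
\rho_m(x,k)=\sum_{j<k}\beta^j\Delta_m(xP^j)^++\beta^k\Delta_m(xP^k)^-,
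\end{equation}
where the last term is absent for $k=\infty$. Thus $\ell(m)$ is optimal at $m$. Taking $k=\infty$ also shows that
\begin{equation}\label{eq:retire}
\ell_i(m)=\infty\quad\Longleftrightarrow\quad U_m(x_i)=0.
\end{equation}

\begin{lemma}[Policy-evaluation error]\label{lem:loss}
\leavevmode
\begin{enumerate}
\item[(a)] $|\Delta^L_m-\Delta_m(\omega)|\le\frac{\beta}{1-\beta}\rho_m(L)$. If $L$ is optimal at $m$, then $h^L_m=h_m$.
\item[(b)] If $\|S-\Delta_m\|\le\tau$, then $\rho_m(L(S))\le\tau\psi_m(\tau)$, where
\[
\psi_m(\tau)=\max_i\sum_{j\ge0}\beta^j\,\mathbb I\{0<|\Delta_m(x_iP^j)|\le\tau\}\le\frac1{1-\beta}.
\]
For fixed $m$, $\psi_m(\tau)\to0$ as $\tau\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\varrho_i=\rho_m(x_i,L_i)$ and $\varrho=(\varrho_0,\dots,\varrho_{K-1})^\top$. Then $h_m=B^\top-m\one+\beta G_Lh_m+\beta\varrho$, so
\[
E:=h_m-h^L_m=\beta(I-\beta G_L)^{-1}\varrho.
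\]
The entries of $E$ lie in $[0,\frac\beta{1-\beta}\rho_m(L)]$. Moreover,
\[
\Delta_m(\omega)-\Delta^L_m=\omega E-\beta\bigl(\varrho_K+x_K(\beta P)^{L_K}E\bigr),
\]
which is a difference of two numbers in that interval.

(b) Apply \eqref{eq:loss} with $x=x_i$ and $k=L(S)_i$. A nonzero term comes from a belief at which $S\le0<\Delta_m$ or $\Delta_m<0<S$. At such a belief, $0<|\Delta_m|\le\tau$. The limit follows from dominated convergence.
\end{proof}

The \emph{margin} of the $i$th trajectory is
\[
\gamma_i(m)=\inf\bigl\{|\Delta_m(x_iP^j)|:j\in\N,\ j\le\ell_i(m),\ \Delta_m(x_iP^j)\ne0\bigr\},
\]
where $\N$ includes $0$ and $\inf\emptyset=\infty$. It is positive whenever $\ell_i(m)$ is finite. Case (ii) of the next lemma needs no margin, and is the reason for the guard.

\begin{lemma}[Stability of crossing times]\label{lem:stable}
Let $z\ge0$. Suppose that each $i$ satisfies one of the following conditions:
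\begin{enumerate}
\item[(i)] $\|S-\Delta_z\|<\gamma_i(z)$;
\item[(ii)] $\ell_i(z)=\infty$, and $S\le\Delta_m$ for some $m\ge z$.
\end{enumerate}
Then $L(S)$ is optimal at $z$. Also $L(S)_i\le\ell_i(z)$ in case (i), and $L(S)_i=\infty$ in case (ii).
\end{lemma}
\begin{proof}
In case (i), $S$ has the sign of every nonzero gap on the trajectory up to time $\ell_i(z)$. Hence $L(S)_i\le\ell_i(z)$, and every term of \eqref{eq:loss} vanishes.

In case (ii), \eqref{eq:retire} and Lemma~\ref{lem:basic}(a) give $0\le U_m(x_i)\le U_z(x_i)=0$. By \eqref{eq:retire} again, $S\le\Delta_m\le0$ on the whole trajectory. Thus $L(S)_i=\infty=\ell_i(z)$.
\end{proof}

\subsection{The unmodified index}

Call $\omega$ \emph{nondegenerate} if $D_L\ne0$ for every $L$ that is optimal at some $z\in Z(\omega)$. This is the nonsingularity convention of \citep{LJ}, applied to each optimal policy when there are ties. Call $\omega$ \emph{regular} if, in addition, $\gamma_i(z)>0$ for all $i$ and all $z\in Z(\omega)$.

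\begin{lemma}[Root estimate]\label{lem:root}
If $\omega$ is nondegenerate, then $Z(\omega)$ is finite. There are $c,d>0$ such that, for all $z\in Z(\omega)$, $L\in\Nb^{K+1}$ and $m\in[0,1]$,
\[
\rho_z(L)+|D_L|\ge2d,\qquad |\Delta_m(\omega)|\ge c\dist(m,Z(\omega)).
\]
\end{lemma}
\begin{proof}
Fix $z\in Z(\omega)$. Give $\Nb$ the topology of the one-point compactification. Since $(\beta P)^k\to0$, both $\rho_z(L)$ and $D_L$ are continuous on the compact space $\Nb^{K+1}$. They have no common zero, so $\rho_z(L)+|D_L|\ge2d_z$ for some $d_z>0$.

Let $m\to z$ and take $L=\ell(m)$. Lemmas~\ref{lem:basic}(b) and~\ref{lem:loss}(b) give $\rho_z(L)=o(|m-z|)$. By Lemma~\ref{lem:loss}(a),
\[
\Delta_m(\omega)=\Delta^L_m=\Delta^L_z-(m-z)D_L=-(m-z)D_L+o(|m-z|).
\]
Hence $|\Delta_m(\omega)|\ge d_z|m-z|$ near $z$. The compact set $Z(\omega)$ is therefore discrete, and so finite. Take $d=\min_zd_z$. Outside these neighborhoods, $|\Delta_m(\omega)|$ is bounded away from zero on $[0,1]$, which gives $c$.
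\end{proof}

\begin{lemma}[Almost every belief is regular]\label{lem:generic}
For every arm, the beliefs that are not regular form a Lebesgue-null subset of $\X$. If $P^k\to\one\bar\pi$ for a distribution $\bar\pi$, then a nondegenerate $\omega$ is regular unless $W(\bar\pi)\in Z(\omega)$.
\end{lemma}
\begin{proof}
A nonzero homogeneous polynomial does not vanish identically on $\X$, so its zeros in $\X$ form a null set. We cover the exceptional beliefs by countably many such sets.

For each $L$, the expression $D_L=\omega(I-(\beta P)^{L_K+1})n_L$ is a nonzero linear form in $\omega$, because the matrix is invertible and $n_L\ne0$. This covers the degenerate beliefs.

Choose $q\ge1$ such that $P^{qk}$ converges as $k\to\infty$. A common multiple of the periods of the recurrent classes will do. The set $\mathcal Q$ of limit points of $(P^k)$ is finite, and each $Q\in\mathcal Q$ is stochastic with $P^qQ=Q$. Let $F$ be the set of $m$ at which some entry of some $Qh_m$ is zero. These entries are strictly decreasing in $m$, so $F$ is finite.

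Suppose that $z\in Z(\omega)$ and $\gamma_i(z)=0$. Then $\ell_i(z)=\infty$. By \eqref{eq:loss}, $U_z$ vanishes along the trajectory, and so $\Delta_z(x_iP^j)=x_iP^jh_z$. This sequence has a subsequence of nonzero terms tending to zero. It is therefore not periodic, which forces
\begin{equation}\label{eq:notperiodic}
P^qh_z\ne h_z.
\end{equation}
A further subsequence yields $Q\in\mathcal Q$ with $\mathbf e_iQh_z=0$ if $i<K$, or $\omega Qh_z=0$ if $i=K$. There are two cases.
\begin{itemize}
\item If $z\in F$, then $0=\Delta_z(\omega)=\omega(I-(\beta P)^{k+1})h_z$ with $k=\ell_K(z)$. The pairs $(z,k)\in F\times\Nb$ are countable, and this linear form is nonzero because $h_z\ne0$ by \eqref{eq:notperiodic}.
\item If $z\notin F$, then $i=K$ and $Qh_z\ne0$. Also $\omega h_z=\Delta_z(\omega)=0$. With $L=\ell(z)$, we have $h_z=a_L-zn_L$. The quadratic form
\[
\Phi_{L,Q}(y):=(ya_L)(yQn_L)-(yn_L)(yQa_L)=(yh_z)(yQn_L)-(yn_L)(yQh_z)
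\]
belongs to a countable family and vanishes at $\omega$. Suppose it were identically zero. Then $(yn_L)(yQh_z)=0$ on the hyperplane $\{y\in\mathbb R^K:yh_z=0\}$. The first factor is nonzero at $y=\omega$, so the second vanishes on the whole hyperplane. Hence $Qh_z$ is a nonzero multiple of $h_z$. Since $P^qQ=Q$, this contradicts \eqref{eq:notperiodic}.
\end{itemize}
This proves the first claim. If $\mathcal Q=\{\one\bar\pi\}$, the argument shows that $\gamma_i(z)=0$ implies $\bar\pi h_z=0$. Then $z$ is the only zero of $\Delta_m(\bar\pi)=\bar\pi h_m-\beta(\bar\pi h_m)^+$.
\end{proof}

\begin{theorem}[Convergence of the $t$-step index]\label{thm:plain}
Consider any arm and any choice of the roots $m_t$.
\begin{enumerate}
\item[(a)] If $\omega$ is nondegenerate, then $\widehat W_t(\omega)$ is defined for all large $t$, and
\[
\dist\bigl(\widehat W_t(\omega),Z(\omega)\bigr)=o(\beta^t).
\]
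\item[(b)] If $\omega$ is regular, as almost every belief is, then $\widehat W_t(\omega)\in Z(\omega)$ for all large $t$.
\end{enumerate}
Under exact indexability, these conclusions read $|\widehat W_t(\omega)-W(\omega)|=o(\beta^t)$ and $\widehat W_t(\omega)=W(\omega)$.
\end{theorem}
\begin{proof}
We have $|\Delta_{m_t}(\omega)|\le\eps_t$. Lemma~\ref{lem:root} provides $z_t\in Z(\omega)$ with $|m_t-z_t|\le\eps_t/c$. Therefore
\[
\|r_{t,m_t}-\Delta_{z_t}\|\le\tau_t:=\Bigl(1+\frac1{c(1-\beta)}\Bigr)\eps_t.
\]
Let $L=L(r_{t,m_t})$. Since $Z(\omega)$ is finite, Lemma~\ref{lem:loss}(b) gives
\[
\rho_{z_t}(L)\le\tau_t\max_{z\in Z(\omega)}\psi_z(\tau_t)=o(\eps_t).
\]
Thus $|D_L|\ge d$ for large $t$, and Lemma~\ref{lem:loss}(a) yields
\[
|\widehat W_t(\omega)-z_t|=\frac{|\Delta^L_{z_t}|}{|D_L|}\le\frac{\beta\rho_{z_t}(L)}{(1-\beta)d}=o(\eps_t).
\]
If $\omega$ is regular, $\tau_t$ is eventually below all of the finitely many margins $\gamma_i(z)$. Then $\rho_{z_t}(L)=0$ by Lemma~\ref{lem:stable}.
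\end{proof}

\subsection{The guarded index}

Now let the arm and $\omega$ be arbitrary, and write $W=W(\omega)$. Define
\begin{gather*}
\ell^\star=\max\bigl(\{0\}\cup\{\ell_i(W):\ell_i(W)<\infty\}\bigr),\qquad
\gamma=\min\bigl(\{1\}\cup\{\gamma_i(W):\ell_i(W)<\infty\}\bigr),\\
\kappa=\inf_{m>W}\frac{-\Delta_m(\omega)}{m-W}.
\end{gather*}
Clearly $\ell^\star<\infty$ and $\gamma>0$. The next lemma shows that the gap is never degenerate to the right of $W$.

\begin{lemma}[One-sided nondegeneracy]\label{lem:kappa}
For $W<m<W+(1-\beta)\gamma$, the vector $\ell(m)$ is optimal at $W$, has entries in $\{0,\dots,\ell^\star,\infty\}$, and satisfies $D_{\ell(m)}>0$. Moreover, $0<\kappa\le1$.
\end{lemma}
\begin{proof}
For these $m$ we have $\|\Delta_m-\Delta_W\|<\gamma$. Lemma~\ref{lem:stable}, with $S=\Delta_m$ and $z=W$, proves the first two claims. As $\ell(m)$ is optimal at both $m$ and $W$,
\[
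0>\Delta_m(\omega)=-(m-W)D_{\ell(m)}.
\]
So the ratio defining $\kappa$ takes finitely many values on this interval, all positive. The ratio is continuous and positive on $(W,\infty)$, and it tends to $1$ as $m\to\infty$ by Lemma~\ref{lem:basic}(d).
\end{proof}

We can now prove the main result.

\begin{theorem}[Finite convergence]\label{thm:guard}
For every arm and every belief, Algorithm~\ref{alg} terminates. It returns $W(\omega)$ if $t\ge\ell^\star$ and $\eps<\kappa\gamma(1-\beta)^3/7$. In particular,
\[
\widetilde W_t(\omega)=W(\omega)\qquad\text{whenever}\quad t\ge\ell^\star\ \text{ and }\ \beta^t<\frac{\kappa\gamma(1-\beta)^4}{7}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: The subsidy stays above $W$.} We claim that, for any $\eps>0$, the loop preserves
\begin{equation}\label{eq:invariant}
\Delta_\mu(\omega)\le\eps-\eta<0\qquad\text{for all }\mu\ge m.
\end{equation}
This holds initially by Lemma~\ref{lem:basic}(d). Suppose a pass replaces $m$ by $m'$. For $\max\{m',0\}\le\mu\le m$,
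\[
\Delta_\mu(\omega)\le r_m(\omega)+\eps+\frac{m-m'}{1-\beta}=\eps-\eta.
\]
Since $\Delta_0(\omega)\ge0$, this also forces $m'>0$. Each pass lowers $m$ by more than $(1-\beta)\eta$, so the loop stops. At that point $\Delta_m(\omega)\ge-2\eta-\eps$, and hence
\begin{equation}\label{eq:bracket}
0<m-W\le\frac{2\eta+\eps}{\kappa}\le\frac{5\eps}{\kappa(1-\beta)^2}.
\end{equation}

\emph{Step 2: The crossing vector is optimal at $W$.} Put $S=r_m-\eps$. Then $\Delta_m-2\eps\le S\le\Delta_m$, and
\[
\|S-\Delta_W\|\le2\eps+\frac{m-W}{1-\beta}\le\frac{7\eps}{\kappa(1-\beta)^3}<\gamma.
\]
Apply Lemma~\ref{lem:stable}, using case (i) when $\ell_i(W)$ is finite and case (ii) otherwise. The vector $L(S)$ is optimal at $W$, and its finite entries are at most $\ell^\star\le t$. It is therefore the vector $L$ computed by the algorithm. Lemma~\ref{lem:loss}(a) gives $\Delta^L_W=0$.

\emph{Step 3: The denominator is positive.} Lemma~\ref{lem:loss}(b) gives $\rho_m(L)\le2\eps/(1-\beta)$. By Lemma~\ref{lem:loss}(a) and \eqref{eq:invariant},
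\[
\Delta^L_m\le\eps-\eta+\beta\eta=\eps-\frac{2\eps}{1-\beta}<0.
\]
The affine function \eqref{eq:DL} thus vanishes at $W$ and is negative at $m>W$. Hence $D_L>0$ and $N_L/D_L=W$.
\end{proof}

\begin{remark}
The loop is short. In each pass, $|r_m(\omega)|-\eta\ge\frac12|r_m(\omega)|\ge\frac25|\Delta_m(\omega)|$. So $m-W$ is multiplied by at most $1-\frac25\kappa(1-\beta)$. A pass also requires $m-W>(1-\beta)\eta$. For a fixed arm and belief, computing $\widetilde W_t(\omega)$ therefore takes $O(t)$ evaluations of the $t$-step gap and one matrix inversion.
\end{remark}

\subsection{A faster lookahead for mixing chains}

The bound $\eps_t$ decays slowly when $\beta$ is close to one. One can instead limit each waiting time to $t$ steps, or to infinity, and keep the infinite horizon. Let
\[
(\mathcal T_th)(x)=\max_{k\in\{0,\dots,t,\infty\}}x(\beta P)^kh.
\]
Let $\bar h$ be the fixed point of the monotone $\beta$-contraction $h\mapsto\bigl(B_i-m+\beta(\mathcal T_th)(p_i)\bigr)_{i<K}$. It is the least vector satisfying $h\ge B^\top-m\one+(\beta P)^kh$ for $k\in\{1,\dots,t+1,\infty\}$, so a linear program in $K$ variables finds it. Put
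\[
\bar U=\mathcal T_t\bar h,\qquad \bar r_{t,m}(x)=x\bar h-\beta\bar U(xP).
\]
Let $\delta(P^t)$ be the largest total variation distance between two rows of $P^t$.

\begin{corollary}[Mixing rate]\label{cor:mix}
We have $\|\bar r_{t,m}-\Delta_m\|\le\beta^t\delta(P^t)/(1-\beta)^2$. With $\bar r$ in place of $r$, Theorem~\ref{thm:plain} holds with error $\beta^t\delta(P^t)\cdot o(1)$.

Suppose also that $\delta(P^t)\le C\lambda^t$ with $C>0$ and $0<\lambda<1$. Then Algorithm~\ref{alg}, run with $\bar r_{t,m}$ and $\eps=C(\beta\lambda)^t/(1-\beta)^2$, returns $W(\omega)$ whenever
\[
t\ge\ell^\star\quad\text{and}\quad t>\frac{1}{\log(1/(\beta\lambda))}\log\frac{7C}{\kappa\gamma(1-\beta)^5}.
\]
\end{corollary}
\begin{proof}
The entries of $h_m$ lie in an interval of length $1/(1-\beta)$. For $k>t$, both $xP^k$ and $xP^t$ are mixtures of rows of $P^t$. Hence $xP^kh_m\le xP^th_m+\delta(P^t)/(1-\beta)$, and so
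\[
0\le U_m-\mathcal T_th_m\le\tau:=\frac{\beta^t\delta(P^t)}{1-\beta}.
\]
Monotonicity gives $\bar U\le U_m$. Also $\|U_m-\bar U\|\le\tau+\|h_m-\bar h\|\le\tau+\beta\|U_m-\bar U\|$. Thus $\Delta_m(x)-\bar r_{t,m}(x)$ is a difference of two numbers in $[0,\beta\tau/(1-\beta)]$, which proves the bound.

The function $\bar U$ is convex in $x$, continuous in $m$, and zero for $m\ge1$. So Lemma~\ref{lem:basic}(d) holds for $\bar r$, and a root $m_t\in[0,1]$ exists. The proof of Theorem~\ref{thm:plain} uses only this fact and the error bound. The last claim is Theorem~\ref{thm:guard}.
\end{proof}

\section{Sharpness of the convergence rate}\label{sec:sharp}

We now show that the unmodified index need not become exact. The construction is used again in the next section.

\paragraph{An arm that encodes a recurrence.}
Let $\alpha_k=vA^kw$, where $A$ is a real $n\times n$ matrix, $v$ is a row and $w$ is a column. For small $\lambda,\sigma\in(0,1)$, define on $2n$ states
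\[
R=\frac{\one\one^\top}{2n}+\frac\lambda2\begin{pmatrix}A&-A\\-A&A\end{pmatrix},\qquad
\nu=\frac{\one^\top}{2n}+\sigma(v,-v),\qquad
b=\frac\one4-\sigma\begin{pmatrix}w\\-w\end{pmatrix}.
\]
Then $R$ is stochastic and $\nu$ is a distribution. Since $R\binom{w'}{-w'}=\lambda\binom{Aw'}{-Aw'}$ for every $w'$,
\[
\nu R^kb=\tfrac14-2\sigma^2\lambda^k\alpha_k.
\]

Put $\theta=\beta(1-\beta)$. The arm has two disjoint branches.
\begin{itemize}
\item The first is the deterministic path $g_0\to g_1\to g_2$, with $g_2$ absorbing and rewards $1,0,1$.
\item The second starts with $f_0\to f_1$, with rewards $(1+\theta)/4$ and $0$. From $f_1$ it enters the $2n$ states above with distribution $\nu$. There it has transition matrix $R$ and rewards $b$.
\end{itemize}
Take
\[
\omega=\frac{(1-\beta)\mathbf e_{g_0}+2\mathbf e_{f_0}}{3-\beta},\qquad
\underline m:=\omega B^\top=\frac12-\frac{\beta^2}{2(3-\beta)}\in\Bigl(\frac14,\frac12\Bigr).
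\]
Choose $\sigma$ so that the entries of $b$ lie in $[0,\underline m]$. The reward of $f_0$ is also at most $\underline m$, since $\underline m$ is an average of it and $1$. Finally, set
\[
y_1=\tfrac32-\beta,\qquad y_j=4\sigma^2\lambda^{j-2}\alpha_{j-2}\quad(j\ge2),\qquad
\mu_t=\frac{\beta^t}{2(3-\theta-\beta^t)}.
\]

\begin{lemma}[Index of the encoded arm]\label{lem:encode}
The set $Z(\omega)$ is a single point. It equals $\{1/2\}$ if and only if $\alpha_k\ge0$ for all $k$. If $(\alpha_k)$ is strictly positive and bounded, then $\omega$ is nondegenerate and, for all large $t$,
\begin{equation}\label{eq:error}
\widehat W_t(\omega)-\frac12=\frac{\beta^{j_t}y_{j_t}}{3-\theta-3\beta^{j_t}}>0,\qquad
j_t=\min\{j\ge1:y_j<\theta\mu_t\}.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(d), all roots of $\Delta_m(\omega)$ and $r_{t,m}(\omega)$ lie in $[\underline m,1]$. Fix $m$ in this interval, write $\mu=\frac12-m$, and let $h_{\infty,m}=h_m$.

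On the second branch, permanent passivity is optimal at every horizon $s$, so $h_{s,m}(i)=B_i-m$ there. On the first branch, with $u_s=(1-m)(1-\beta^s)/(1-\beta)$,
\[
h_{s,m}(g_2)=u_s,\qquad h_{s,m}(g_1)=u_s-1,\qquad h_{s,m}(g_0)=u_s-\beta(1-m),
\]
where the last formula requires $s\ge2$. Substitution gives
\begin{align}
(3-\beta)\,\omega h_{s,m}&=(3-\theta)\mu-(1-m)\beta^s&&(s\ge2),\label{eq:enc0}\\
(3-\beta)\,\omega P^jh_{s,m}&=3\mu-y_j-(1-m)\beta^s&&(j,s\ge1).\label{eq:encj}
\end{align}
Define $\Lambda_j(\mu)=(3-\theta-3\beta^j)\mu+\beta^jy_j$ and $\Lambda_\infty(\mu)=(3-\theta)\mu$. Maximizing over the first activation time after a passive step gives, for $t\ge2$,
\begin{align*}
(3-\beta)\Delta_m(\omega)&=\min_{1\le j\le\infty}\Lambda_j(\mu),\\
(3-\beta)r_{t,m}(\omega)&=\min\Bigl\{(3-\theta-\beta^t)\mu-\tfrac12\beta^t,\ \min_{1\le j<t}\Lambda_j(\mu)\Bigr\}.
\end{align*}
All slopes in $\mu$ are at least $3-\theta-3\beta=(1-\beta)(3-\beta)>0$. Both gaps therefore have unique roots. Also $\Delta_{1/2}(\omega)=0$ exactly when all $y_j\ge0$. This proves the first two claims.

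Assume now that $(\alpha_k)$ is positive and bounded. Along the trajectory of any row $p_i$, both gaps equal $xB^\top-m$, because the belief is a vertex or is supported on the second branch. These gaps are nonzero at $m=1/2$, and the set where they are positive is the same for all $m\in[\underline m,1)$. By \eqref{eq:loss}, the entries $L_0,\dots,L_{K-1}$ of a vector optimal at $1/2$ are unique. They agree with those of $\ell(m)$ and $L(r_{t,m})$ throughout this interval. For these entries $h^L_m=h_m$ on the interval, and so
\begin{equation}\label{eq:encL}
(3-\beta)\Delta^L_m=\Lambda_{L_K+1}(\mu).
\end{equation}
In particular $D_L>0$, and $\omega$ is nondegenerate.

For large $t$, the formula for $r_{t,m}(\omega)$ shows that $m_t=\frac12-\mu_t$, and $(1-m_t)\beta^t=(3-\theta)\mu_t$. For $s<t$, the right side of \eqref{eq:encj} at $m_t$ is at most $3\mu_t-(3-\theta)\mu_t/\beta<0$. Hence $U_{t-1,m_t}(\omega P^j)=0$ for all $j\ge1$, and
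\[
(3-\beta)\,r_{t,m_t}(\omega P^j)=\theta\mu_t-y_j.
\]
Thus $L_K+1=j_t$, which is finite because $y_j\to0$. Solving \eqref{eq:encL} gives \eqref{eq:error}.
\end{proof}

The constant sequence $\alpha_k=1$ already gives a seven-state arm whose error is nonzero for all large $t$. An oscillating sequence gives the matching lower bound.

\begin{theorem}[Optimality of $o(\beta^t)$]\label{thm:sharp}
Let $\beta\in(0,1)$, and let $c_t>0$ tend to zero. There are an arm with $11$ states and a nondegenerate belief $\omega$ with $Z(\omega)=\{1/2\}$ such that $\widehat W_t(\omega)\ne W(\omega)$ for all large $t$, and
\[
\limsup_{t\to\infty}\frac{|\widehat W_t(\omega)-W(\omega)|}{c_t\beta^t}=\infty.
\]
If $\beta<1/2$, the arm is exactly indexable.
\end{theorem}
\begin{proof}
Let $A$ be block diagonal, with blocks $1$ and the planar rotation by $\varphi$. Take $v=(1,-1,0)$ and $w=(1,\cos2\varphi,\sin2\varphi)^\top$. All entries are bounded by one, so $\lambda$ and $\sigma$ can be fixed independently of $\varphi$. Then
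\[
y_j=4\sigma^2\lambda^{j-2}(1-\cos j\varphi)\qquad(j\ge2).
\]

Choose integers $T_j\ge j$ with $c_t\le\beta^j/j$ for all $t\ge T_j$. For each $J\ge2$, consider the angles for which $y_j<\theta\mu_{T_j}$ for some $j\ge J$. They form an open set containing $\pi\mathbb Q$. By Baire's theorem, some $\varphi\notin\pi\mathbb Q$ lies in all these sets. For this angle every $y_j$ is positive, and $y_j<\theta\mu_{T_j}$ for infinitely many $j$.

Take a large such $j$ and put $y=\min_{1\le i\le j}y_i>0$. Let $t$ be the largest depth with $y<\theta\mu_t$. Then $t\ge T_j$ and $j_t\le j$, while
\[
y_{j_t}\ge y\ge\theta\mu_{t+1}\ge\theta\beta^{t+1}/6.
\]
By \eqref{eq:error},
\[
\widehat W_t(\omega)-\frac12\ge\frac{\theta\beta}{18}\,\beta^j\beta^t\ge\frac{\theta\beta}{18}\,j\,c_t\beta^t.
\]
Letting $j\to\infty$ proves the limit. The last statement is Lemma~\ref{lem:basic}(b).
\end{proof}

\section{Verification of exactness}

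For rational $(P,B,\beta,\omega)$, Theorem~\ref{thm:guard} shows that $W(\omega)$ is rational and is reached after finitely many steps. It does not tell the user when this has happened, because $\ell^\star$, $\gamma$ and $\kappa$ are not known in advance. We now identify what a stopping test requires.

\begin{theorem}[Exact computation]\label{thm:pos}
Computing the rational number $W(\omega)$ from rational $(P,B,\beta,\omega)$ is Turing equivalent to the Positivity Problem. This remains true for exactly indexable arms with $\beta=1/3$. Consequently, a computable bound on the depth from which $\widetilde W_t(\omega)=W(\omega)$ would decide Positivity.
\end{theorem}
\begin{proof}
A companion matrix writes any rational recurrence sequence as $\alpha_k=vA^kw$ with rational data. Use the construction of Section~\ref{sec:sharp} with $\beta=1/3$ and rational $\lambda,\sigma$. The arm is exactly indexable by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:encode}, the sequence is nonnegative if and only if $W(\omega)=1/2$.

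For the converse, we claim that $L$ is optimal at $m\ge0$ if and only if
\begin{equation}\label{eq:test}
x_i(\beta P)^{L_i}h^L_m-x_i(\beta P)^kh^L_m\ge0\qquad(0\le i\le K,\ k\in\N).
\end{equation}
Necessity follows from Lemma~\ref{lem:loss}(a). If \eqref{eq:test} holds, it extends to $k=\infty$ by taking limits. Then $h^L_m$ is a fixed point of the contraction
\[
h\mapsto\Bigl(B_i-m+\beta\max_{k\in\Nb}p_i(\beta P)^kh\Bigr)_{i<K}.
\]
So $h^L_m=h_m$, and $L$ is optimal. For rational $m$, the test \eqref{eq:test} consists of $K+1$ instances of Positivity, by the Cayley--Hamilton theorem.

For $t=1,2,\dots$, run the loop of Algorithm~\ref{alg} with $r_{t,m}$ and $\eps_t$, obtaining a rational $m$. Search $\{0,\dots,t,\infty\}^{K+1}$ for an $L$ such that $D_L>0$, the number $z=N_L/D_L$ lies in $[0,m)$, and \eqref{eq:test} holds at both $z$ and $m$.

Suppose such an $L$ is found. The inequalities are affine in the subsidy, so $L$ is optimal throughout $[z,m]$. Thus $\Delta_\mu(\omega)=-(\mu-z)D_L$ on this interval, and \eqref{eq:invariant} excludes larger roots. Hence $z=W(\omega)$. By \eqref{eq:bracket} and Lemma~\ref{lem:kappa}, the vector $\ell(m)$ passes the test for all large $t$, so the search stops.
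\end{proof}

\begin{remark}
If $P$ is diagonalizable over $\mathbb C$, the sequences in \eqref{eq:test} are simple recurrences from $k=1$ on. A decision procedure for that case, the subject of \citep{S1,S2}, therefore gives a stopping test for such arms. None of our proofs relies on those preprints.
\end{remark}

\section{Failure of indexability}

\citet[Theorem~2]{Liu} proves that every arm in this model is indexable when $\beta\le1/2$. We show that this range cannot be extended, even for positive chains that mix arbitrarily fast.

\begin{theorem}[Sharp discount threshold]\label{thm:nonindex}
Let $\beta>1/2$. For every sufficiently small $\xi>0$, the three-state arm with
\begin{gather*}
P=\xi I+(1-\xi)\one\bar\pi,\qquad \bar\pi=\bigl(\xi(1-\xi),\,1-\xi,\,\xi^2\bigr),\\
B=\bigl(0,\ \xi,\ 1-\beta\xi(1-\xi)\bigr)
\end{gather*}
is not indexable. More precisely, there are a belief $\omega'$ and a subsidy $m<\xi$ such that $\Delta_m(\omega')<0<\Delta_\xi(\omega')$.
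\end{theorem}
\begin{proof}
Put $h=(-\xi,0,1-\xi)^\top$ and $\omega=(1-\xi,0,\xi)$. Then $\omega h=\bar\pi h=0$ and $Ph=\xi h$. Also $B_i-\xi+\beta(p_ih)^+=h(i)$ for each $i$. Hence $x\mapsto(xh)^+$ solves the Bellman equation at subsidy $\xi$, and
\begin{equation}\label{eq:critical}
h_\xi=h,\qquad \Delta_\xi(x)=xh-\beta\xi(xh)^+.
\end{equation}

Fix $\xi$, and let $m=\xi-u$ with $u\downarrow0$. Lemma~\ref{lem:basic}(a) gives $h\le h_m\le h+u\one/(1-\beta)$. Since $p_0P^kh=-\xi^{k+2}$,
\[
U_m(p_0)\le\sup_{k\ge0}\beta^k\Bigl(\frac u{1-\beta}-\xi^{k+2}\Bigr)^+=o(u).
\]
The last step holds because the first $k$ with a positive term tends to infinity. Therefore $h_m(0)=h(0)+u+o(u)$, and
\[
\omega h_m\le\Bigl(1-\xi+\frac\xi{1-\beta}\Bigr)u+o(u).
\]

Next, $h(1)=p_1h=0$ and $P_{11}\ge1-\xi$. Thus
\[
h_m(1)\ge u+\beta p_1(h_m-h)\ge u+\beta(1-\xi)h_m(1).
\]
The belief $\omega P$ gives mass $(1-\xi)^2$ to state $1$, and $\omega Ph=0$. It follows that
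\[
U_m(\omega P)\ge\omega P(h_m-h)\ge\frac{(1-\xi)^2u}{1-\beta+\beta\xi}.
\]
Combining the two estimates,
\[
\limsup_{u\downarrow0}\frac{\Delta_{\xi-u}(\omega)}u\le1-\xi+\frac\xi{1-\beta}-\frac{\beta(1-\xi)^2}{1-\beta+\beta\xi}.
\]
As $\xi\downarrow0$, the right side tends to $(1-2\beta)/(1-\beta)<0$. For small $\xi$ we can therefore fix $m<\xi$ with $\Delta_m(\omega)<0$.

Choose $\omega'$ near $\omega$ with $\omega'h>0$. Continuity preserves $\Delta_m(\omega')<0$, while \eqref{eq:critical} gives $\Delta_\xi(\omega')>0$.
\end{proof}

For example, $\beta=0.9$ and $\xi=0.1$ make the last upper bound smaller than $-1.9$. Three states are the fewest possible, since two-state arms are indexable \citep{LZ}.

\section{Conclusion}

The $t$-step index of \citet{LJ} becomes exact at almost every belief, and $o(\beta^t)$ is its sharp error order over nondegenerate beliefs. With a one-sided guard,
\[
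\widetilde W_t(\omega)=W(\omega)
\]
at finite depth for every arm and every belief. This includes non-indexable arms, which exist precisely when $\beta>1/2$. The depth depends on the instance, and certifying the exact value in general is equivalent to the Positivity Problem.

\appendix

\section{Notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$U_m$, $h_m$ & Normalized optimal value and vector of activation values\\
$\Delta_m$, $r_{t,m}$ & Exact and $t$-step gaps\\
$Z(\omega)$, $W(\omega)$ & Set of indifference subsidies and its maximum\\
$x_0,\dots,x_K$ & The beliefs $p_0,\dots,p_{K-1},\omega P$\\
$L(S)$, $\ell(m)$ & Crossing vectors of $S$ and of $\Delta_m$\\
$\Delta^L_m=N_L-mD_L$ & Gap at $\omega$ under the waiting times $L$\\
$\rho_m(L)$, $\gamma_i(m)$ & Loss of $L$ and margin of the $i$th trajectory\\
$\widehat W_t$, $\widetilde W_t$ & Index of \citep{LJ} and guarded index\\
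\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma 1}\label{app:basic}

\begin{proof}
\textbf{Step 1: Values.}
Permanent passivity earns zero, and no step earns more than one. So $0\le U_m\le1/(1-\beta)$. Iterating \eqref{eq:bellman} gives
\[
U_m(x)=\max\Bigl\{\max_{k<n}x(\beta P)^kh_m,\ \beta^nU_m(xP^n)\Bigr\}.
\]
Letting $n\to\infty$ proves the formula in (a). The maximum over $\Nb$ is attained because the terms tend to zero. In the same way,
\[
U_{t,m}(x)=\max\Bigl\{0,\ \max_{k<t}x(\beta P)^kh_{t-k,m}\Bigr\}.
\]
The value of any fixed policy is affine in $m$. Its slope is minus the expected discounted number of activations, which lies in $[-1/(1-\beta),0]$. Taking suprema gives the bound on $U_m-U_{m'}$, and the same bound at finite horizons.

\textbf{Step 2: Gaps.}
For $f:\X\to\mathbb R$, put
\[
(\mathcal Df)(x)=x\bigl(f(p_0),\dots,f(p_{K-1})\bigr)^\top-f(xP).
\]
Then
\[
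\Delta_m(x)=xB^\top-m+\beta(\mathcal DU_m)(x),\qquad
r_{t,m}(x)=xB^\top-m+\beta(\mathcal DU_{t-1,m})(x).
\]
If $0\le f\le C$, then $\|\mathcal Df\|\le C$. Taking $f=U_m-U_{m'}$ proves the inequalities in (b).

The Bellman operator is monotone, and adding a constant $C$ to its argument adds $\beta C$ to its value. Starting from $0\le U_m-U_{0,m}\le1/(1-\beta)$, we obtain $0\le U_m-U_{t-1,m}\le\beta^{t-1}/(1-\beta)$. Applying $\mathcal D$ proves (c).

\textbf{Step 3: Roots.}
By Step~1, $U_m$ and $U_{t,m}$ are convex and Lipschitz in $x$, and uniformly Lipschitz in $m$. This gives continuity. Convexity gives $\mathcal DU_m\ge0$ and $\mathcal DU_{t,m}\ge0$. For $m\ge1$ all these values vanish, which completes (d).

Both gaps therefore have a zero in $[xB^\top,1]$ and none outside it. When $\beta<1/2$, the exact gap is strictly decreasing in $m$, so its zero is unique.
\end{proof}

\end{document}
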